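# Surplus dimensions in reduced-rank envelope regression with many responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much likelihood a reduced-rank envelope model (Cook, Forzani and Zhang 2015) gains from dimensions that it does not need. The errors are normal, the immaterial variation is isotropic, the material parameters are fixed, the rank $d$ is known, and the number of responses $r$ tends to infinity with $r=o(n)$. The likelihood ratio statistic, divided by $r$, then converges to $d/k$ when the fitted envelope has $(k-1)d$ surplus dimensions, and the limit is linear between these values. Consequently, if $r/(d\log n)\to t$ with $k(k-1)<t<k(k+1)$, BIC overestimates the envelope dimension by exactly $(k-1)d$ with probability tending to one. For pure noise and for strong signals of full rank, we also obtain the limit when $r/n$ converges in $(0,1)$. The proofs solve the limiting nonconvex optimization over the Grassmannian exactly.

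**Key Words:** BIC; canonical correlations; envelope model; Marchenko–Pastur law; reduced-rank regression.

## 1 Introduction

Consider $n$ independent observations from the regression
$$Y=\alpha+\beta X+\epsilon,\qquad \epsilon\sim N(0,\Sigma),\tag{1.1}$$
with $r$ responses and $p$ fixed predictors. The reduced-rank envelope model of Cook, Forzani and Zhang (2015) has two dimensions: the rank $d$ of $\beta$, and the dimension $u$ of a reducing subspace of $\Sigma$ that contains $\mathrm{span}(\beta)$. Those authors recommend finding $d$ first and then choosing $u$ by BIC. This choice depends on the likelihood ratio statistic $\Lambda_{d,u}$ against reduced-rank regression at all $u$, including values above the true dimension $u_0$. At those values the subspace is not identified, and the usual $\chi^2_{(r-u)d}$ theory does not apply. We ask what shape $u\mapsto\Lambda_{d,u}$ has beyond $u_0$, and how the rank enters it.

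Envelopes were introduced by Cook, Li and Chiaromonte (2010). Schott (2013) obtained the null distribution of their likelihood ratio statistic as certain nuisance parameters diverge. Eck and Cook (2017) studied BIC weights. Zhang and Mai (2018) proved consistency of criteria of BIC type, and observed in simulations that their full Grassmannian criterion tends to overestimate. These analyses hold $r$ fixed, as does the high-dimensional risk analysis of Kwon and Zou (2023). Su et al. (2016) let $r$ grow, but study estimation under sparsity. We know of no published evaluation of the maximized envelope likelihood with surplus dimensions and growing $r$.

We give such an evaluation for isotropic immaterial variation, a setting common in envelope simulations. Write $v=u-u_0+d$, and split $v$ into $d$ positive integers $v_1,\dots,v_d$ that differ by at most one. If the material parameters are fixed, $r\to\infty$ and $r/n\to0$, then for each fixed $u\ge u_0$,
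$$\Lambda_{d,u}/r\;\xrightarrow{p}\;1/v_1+\cdots+1/v_d.\tag{1.2}$$
Counting degrees of freedom would suggest the constant limit $d$. The actual limit is a convex polygon, with corners where the surplus $u-u_0$ is a multiple of $d$. A penalty that is linear in $u$ selects a corner, apart from ties. Thus an information criterion with a penalty of order $r$ overfits in multiples of the rank.

The lower bound behind (1.2) has relatives in spectral theory. Voiculescu (1979) showed that absolutely continuous spectrum obstructs approximate commutation with finite-rank operators in trace norm. Deift and Simon (1983) and Poltoratski and Remling (2009) bounded the length of that spectrum for Jacobi matrices by their off-diagonal entries. The closest result is that of Kutsenko (2010), who bounded the length of the spectrum of a periodic block Jacobi matrix by four times the trace norm of one off-diagonal block. We borrow the comparison of boundary conditions used in that literature. What we add is a bound on a partial sum of canonical correlations, which produces the corners, and a construction that attains the bounds in every dimension. The construction adapts the Bernstein–Szegő polynomials and the electrostatic method of Stieltjes (Szegő 1975, Sections 2.6 and 6.7).

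Section 2 expresses the likelihood through canonical correlations, and Section 3 solves the limiting optimization problem. Section 4 gives the limits of $\Lambda_{d,u}$, which are applied to dimension selection in Section 5. All proofs are in the Supplement.

For a subspace $\mathcal G$, we write $G$ and $G_0$ for orthonormal bases of $\mathcal G$ and $\mathcal G^\perp$, and $P_G$ and $Q_G=I-P_G$ for the corresponding projections. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The sample covariance matrices $S_X$, $S_Y$ and $S_{Y|X}$ have divisor $n$. We assume $S_X>0$ and $n>p+r$.

## 2 The reduced-rank envelope likelihood

### 2.1 Review of the model

The envelope $\mathcal E_\Sigma(\beta)$ is the smallest $\Sigma$-invariant subspace containing $\mathrm{span}(\beta)$. It is spanned by the columns of $\beta,\Sigma\beta,\Sigma^2\beta,\dots$. The model with dimensions $(d,u)$ is
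$$\beta=\Gamma\eta B,\qquad \Sigma=\Gamma\Omega\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T,\tag{2.1}$$
where $(\Gamma,\Gamma_0)$ is orthogonal, $\Gamma$ is $r\times u$, $\eta$ is $u\times d$ and $B$ is $d\times p$. Raising $u$ by one adds $d$ parameters.

Let $\widehat L_{d,u}$ be the global maximum of the log-likelihood, and let
$$\Lambda_{d,u}=2(\widehat L_{d,r}-\widehat L_{d,u}).$$
When $d=p$ the rank is unrestricted. Then $\Lambda_{p,u}$ is the ordinary envelope statistic, which is defined for every $u\ge0$.

### 2.2 Canonical correlations

Let $S>0$ and $\dim\mathcal G=v$. Let $\rho_1\ge\cdots\ge\rho_v$ be the canonical correlations between $\mathcal G$ and $\mathcal G^\perp$ under the covariance $S$, padded with zeros if necessary. We work on Fisher's scale, $z_i(\mathcal G;S)=\operatorname{artanh}\rho_i$. The numbers $\cosh^2z_i$ are the eigenvalues of $(G^TSG)(G^TS^{-1}G)$, so
$$K(\mathcal G;S):=\log|G^TSG|+\log|G_0^TSG_0|-\log|S|=2\sum_{i=1}^v\log\cosh z_i.\tag{2.2}$$

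Put $\widehat b=\widehat\beta_{\rm OLS}S_X^{1/2}$. For a semi-orthogonal $V\in\mathbb R^{p\times d}$, let $S_V=S_{Y|X}+\widehat bQ_V\widehat b^T$, and define the nonnegative functions
$$R(V)=\log|S_V|-\log|S_{Y|X}|,$$
$$\Phi(V,\mathcal G)=K(\mathcal G;S_V)+\log\bigl|I+(G_0^TS_VG_0)^{-1}G_0^T\widehat bP_V\widehat b^TG_0\bigr|.$$

**Lemma 1.** *With $\mathcal G$ ranging over the $u$-dimensional subspaces of $\mathbb R^r$,*
$$\Lambda_{d,u}/n=\min_{V,\mathcal G}\{R(V)+\Phi(V,\mathcal G)\}-\min_VR(V).$$

In the limits of Section 4, this reduces to minimizing the dependence between a subspace and its complement when the subspace must contain $d$ prescribed directions.

## 3 The limiting optimization problem

Fix $0<a<1$, and put $\zeta=\operatorname{artanh}a$ and $\lambda_\pm=(1\pm a)^2$. Then $\log(\lambda_+/\lambda_-)=4\zeta$. The Marchenko–Pastur law with ratio $a^2$ is
$$\mu_a(dx)=\frac{\{(x-\lambda_-)(\lambda_+-x)\}^{1/2}}{2\pi a^2x}\,dx,\qquad\lambda_-\le x\le\lambda_+.$$
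We write $\mu_{\rm sc}$ for the semicircle law on $[-2,2]$.

**Definition 1.** *Let $S_n$ be symmetric matrices with bounded norms, and let $E_n$ be semi-orthogonal with $d$ columns. The pairs $(S_n,E_n)$ have spectral limit $\mu$ if $E_n^T\varphi(S_n)E_n\to(\int\varphi\,d\mu)I_d$ for every continuous $\varphi$. For $\mu=\mu_a$ we also require $S_n\ge cI$ for some $c>0$.*

Fix $v\ge d$ and write $v=kd+l$ with $0\le l<d$. Let $v_1,\dots,v_d$ consist of $d-l$ copies of $k$ and $l$ copies of $k+1$. Define
$$\omega_a(v)=\sum_{i=1}^d2v_i\log\cosh(\zeta/v_i),\qquad\omega(v)=\sum_{i=1}^d\frac1{v_i}.\tag{3.1}$$

**Proposition 1.** *Suppose that $(S_n,E_n)$ has spectral limit $\mu_a$. For any $v$-dimensional subspaces $\mathcal G_n\supseteq\mathrm{span}(E_n)$,*
$$\liminf_n\sum_{i=1}^{v}z_i(\mathcal G_n;S_n)\ge d\zeta,\qquad\liminf_n\sum_{i=1}^{(d-l)k}z_i(\mathcal G_n;S_n)\ge(d-l)\zeta.\tag{3.2}$$

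For $\mathcal G_n=\mathrm{span}(E_n)$, all $d$ values $z_i$ tend to $\zeta$. The first inequality says that enlarging the subspace can spread this total over more correlations but cannot reduce it. The second says that the total cannot be spread evenly unless $d$ divides $v$. In the other direction, a single correlation can be split into any number of equal parts.

**Proposition 2.** *For every $k\ge1$ there are continuous functions $g_1,\dots,g_k$ on $[\lambda_-,\lambda_+]$, orthonormal in $L^2(\mu_a)$ and with the constants in their span, such that*
$$\int x^{\pm1}g_ig_j\,d\mu_a=0\quad(i\ne j),\qquad\int xg_j^2\,d\mu_a\int x^{-1}g_j^2\,d\mu_a\le\cosh^2(\zeta/k).$$

Together the two propositions identify the global minimum.

**Corollary 1.** *Let $\mathcal G$ range over the $v$-dimensional subspaces containing $\mathrm{span}(E_n)$.*

*(i) If $(S_n,E_n)$ has spectral limit $\mu_a$, then $\min_{\mathcal G}K(\mathcal G;S_n)\to\omega_a(v)$.*

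*(ii) If $(W_n,E_n)$ has spectral limit $\mu_{\rm sc}$, then $\min_{\mathcal G}\|Q_GW_nP_G\|_F^2\to\omega(v)$.*

For example, take $d=1$ and $v=2$ in (ii). The Krylov subspace spanned by $E_n$ and $W_nE_n$ gives the limit $1$, no better than $E_n$ alone. Replacing the second vector by $W_n(W_n^2+I/2)^{-1}E_n$ gives the optimal value $1/2$.

## 4 Asymptotics

### 4.1 Responses few relative to the sample size

**Proposition 3.** *Suppose that (1.1) and (2.1) hold with $\mathrm{rank}(\beta)=d\ge1$, with $\mathrm{span}(\Gamma)=\mathcal E_\Sigma(\beta)$ of dimension $u_0$, and with $\Omega_0=\sigma_0^2I_{r-u_0}$. Let $p,d,u_0,\eta,B,\Omega$ and $\sigma_0^2$ be fixed, and let $S_X\to\Sigma_X>0$, $r\to\infty$ and $r/n\to0$. Then, for every fixed $u\ge u_0$,*
$$\Lambda_{d,u}/r\xrightarrow{p}\omega(u-u_0+d).$$
*For $d\le u<u_0$, there is $c>0$ such that $P(\Lambda_{d,u}\ge cn)\to1$.*

The limit depends only on the rank and the surplus. It does not involve the number of predictors, the size of the signal or the material covariance. For $d=3$ it takes the following values.

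| $u-u_0$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|---|
| $\lim\Lambda_{3,u}/r$ | 3 | 5/2 | 2 | 3/2 | 4/3 | 7/6 | 1 | 11/12 | 5/6 | 3/4 |

In general, each of the first $d$ surplus dimensions lowers the statistic by about $r/2$. Each of the next $d$ lowers it by about $r/6$, and each in the $k$-th group by about $r/\{k(k+1)\}$.

### 4.2 Responses proportional to the sample size

**Proposition 4.** *Under (1.1), let $d=p$ be fixed and let $r/n\to a^2\in(0,1)$.*

*(i) If $\beta=0$ and $\Sigma=\sigma_0^2I_r$, then $\Lambda_{p,u}/n\xrightarrow{p}\omega_a(u+p)$ for every fixed $u\ge0$.*

*(ii) Suppose that (2.1) holds with $u_0=p$ and $\Omega_0=\sigma_0^2I_{r-p}$, where $\Omega$ and $\sigma_0^2$ are fixed. If the $p$-th largest eigenvalue of $\beta S_X\beta^T$ tends to infinity, then $\Lambda_{p,u}/n\xrightarrow{p}\omega_a(u)$ for every fixed $u\ge p$.*

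With one predictor and pure noise, the limit is $2(u+1)\log\cosh\{\zeta/(u+1)\}$. At $u=0$ this equals $-\log(1-a^2)$, the familiar limit for Wilks's statistic.

## 5 Selection of the envelope dimension

An information criterion with penalty $c_n>0$ per parameter selects
$$\widehat u\in\arg\min_{d\le u\le r}\{\Lambda_{d,u}+c_nud\}.$$
BIC has $c_n=\log n$ and AIC has $c_n=2$.

**Corollary 2.** *Assume the conditions of Proposition 3. Let $c_n=o(n)$ and $r/(dc_n)\to t\in[0,\infty]$.*

*(i) If $t<2$, then $P(\widehat u=u_0)\to1$.*

*(ii) If $k(k-1)<t<k(k+1)$ for an integer $k\ge2$, then $P\{\widehat u=u_0+(k-1)d\}\to1$.*

*(iii) If $t=k(k+1)$ for an integer $k\ge1$, then $P\{(k-1)d\le\widehat u-u_0\le kd\}\to1$.*

*(iv) If $t=\infty$, then $\widehat u\to\infty$ in probability.*

In this setting the boundary for consistency of BIC is therefore $r\sim2d\log n$, however strong the fixed signal. A smaller rank lowers the boundary, because it reduces the penalty for the first surplus dimension without reducing the gain. AIC falls under (iv). The penalty $c_n=\max(\log n,r/d)$ is consistent throughout the setting of Proposition 3, by (i) applied along subsequences.

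These results concern the global maximum of the likelihood, which a local algorithm may miss. We have not obtained rates of convergence, so we make no claim about accuracy at a given sample size. Isotropy of $\Omega_0$ is essential to the argument. In particular, the results do not cover the simulation designs in which Cook, Forzani and Zhang found BIC accurate.

# Supplement: Proofs and Technical Details

## A Proof for Lemma 1

A matrix $\beta$ has rank at most $d$ exactly when $\beta S_X^{1/2}=cV^T$ for some $c\in\mathbb R^{r\times d}$ and some semi-orthogonal $V$. After maximization over $\alpha$, and up to a constant, $-2/n$ times the log-likelihood is
$$\log|\Sigma|+\operatorname{tr}\bigl[\Sigma^{-1}\{S_V+(\widehat bV-c)(\widehat bV-c)^T\}\bigr].$$
Require $\mathcal G$ to reduce $\Sigma$ and to contain $\mathrm{span}(c)$. The minimizing $c$ is $P_G\widehat bV$, and the minimum over $\Sigma$ is
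$$r+\log|G^TS_VG|+\log|G_0^T(S_V+\widehat bP_V\widehat b^T)G_0|=r+\log|S_{Y|X}|+R(V)+\Phi(V,\mathcal G).$$
Since $\Phi=0$ when $u=r$, the lemma follows. ∎

## B Proof for Proposition 1

We prove both inequalities together. Let $(j,m)$ be either $(d,v)$ or $(d-l,(d-l)k)$. The claim is that $\liminf\sum_{i\le m}z_i\ge j\zeta$.

### B.1 Reduction to a Jacobi matrix

Choose orthonormal bases $G_n$ whose first $d$ columns are $E_n$. Pass to a subsequence that realizes the lower limit and along which $G_n^T\varphi(S_n)G_n\to\int\varphi\,d\nu$ for all continuous $\varphi$. Here $\nu$ is a positive semidefinite $v\times v$ matrix measure with compact support in $(0,\infty)$. Let $S$ be multiplication by $x$ on $L^2(\nu)$, and let $\mathcal G$ be the space of constant vectors. The limits of the $z_i$ are the $z_i(\mathcal G;S)$.

The first $d$ constant vectors generate $d$ orthogonal copies of $L^2(\mu_a)$. In the orthonormal polynomials of $\mu_a$, taken with alternating signs, multiplication by $x$ is the tridiagonal matrix $T$ with
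$$T_{11}=1,\qquad T_{ii}=1+a^2\quad(i>1),\qquad T_{i,i+1}=-a.$$
Its inverse has entries $a^{|i-i'|}/(1-a^2)$. Hence $S=(T\otimes I_d)\oplus S'$ on $(\ell^2\otimes\mathbb R^d)\oplus\mathcal H'$. Call the $i$-th copy of $\mathbb R^d$ site $i$, and let $e_i$ be its coordinate basis. Then $\mathrm{span}(e_1)\subseteq\mathcal G$.

The $z_i$ depend continuously on $G^TG$ and $G^TS^{\pm1}G$. We may therefore replace $S'$ by a step function of $S'$, and restrict $\mathcal H'$ to the finite-dimensional invariant subspace generated by the components of $\mathcal G$. We may also truncate the $\ell^2$ components of the last $v-d$ basis vectors. It thus suffices to prove the claim when $\dim\mathcal H'<\infty$ and $\mathcal G+S\mathcal G\subseteq\mathcal F$, where $\mathcal F$ is the sum of $\mathcal H'$ and the first $N$ sites. Write $P=P_G$ and $Q=Q_G$.

### B.2 A subspace of dimension at most $m$

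We use the following consequence of Kronecker's canonical form (Gantmacher 1959, Chapter XII). If a real $s\times(s+d)$ linear matrix pencil has rank $s$ over $\mathbb R(x)$, then its null space has a basis of $d$ polynomial vectors whose degrees sum to at most $s$.

Apply this to $(P-e_1e_1^T)(S-x)$, viewed as a map from $\mathcal G$ to $\mathcal G\ominus\mathrm{span}(e_1)$. It has rank $v-d$ for large $x$. We obtain $\mathcal G$-valued polynomials $w_1,\dots,w_d$, independent for all but finitely many $x$, with
$$(PS-x)w_i(x)\in\mathrm{span}(e_1).\tag{B.1}$$
Order them so that the numbers $n_i=1+\deg w_i$ are nondecreasing. These numbers sum to at most $v$.

We have $\sum_{i\le j}n_i\le m$. This is clear for $j=d$. For $j=d-l$ it is clear if $n_j\le k$. Otherwise the last $l$ numbers are at least $k+1$, so the first $j$ sum to at most $v-l(k+1)=m$.

Let $\mathcal G'$ be the span of the coefficients of $w_1,\dots,w_j$. Then $\dim\mathcal G'\le m$.

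### B.3 Removing the covariance between $\mathcal G'$ and $\mathcal G^\perp$

For positive definite $A_1,A_2$ whose difference has finite rank, put $\delta(A_1,A_2)=\sum_i|\log\lambda_i(A_1^{-1}A_2)|$.

Choose an $S$-orthonormal basis $(U_1,U_2)$ of $\mathcal G$ with $\mathrm{span}(U_1)=\mathcal G'$, and an $S$-orthonormal basis $U_0$ of $\mathcal G^\perp$. In these coordinates the quadratic form of $S$ is
$$\begin{pmatrix}I&0&C_1^T\\0&I&C_2^T\\C_1&C_2&I\end{pmatrix},$$
and $C=(C_1,C_2)$ has singular values $\rho_i$. Let $\widetilde S$ be the positive definite operator obtained by replacing $C_1$ with zero. With $\Pi=U_1U_1^TSP$, we have
$$D:=S-\widetilde S=QS\Pi+\Pi^TSQ.$$
The range of $D$ lies in $\mathcal F$, and
$$\widetilde Sw=PSw\qquad(w\in\mathcal G').\tag{B.2}$$

The eigenvalues of $\widetilde S^{-1}S$ other than one are $1\pm\rho_i'$, where the $\rho_i'$ are the nonzero singular values of $(I-C_2C_2^T)^{-1/2}C_1$. The matrix $\{I-C_1^T(I-C_2C_2^T)^{-1}C_1\}^{-1}$ is the leading principal block of $(I-C^TC)^{-1}$. Cauchy interlacing gives $\rho_i'\le\rho_i$, and so
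$$\delta(S,\widetilde S)=2\sum_i\operatorname{artanh}\rho_i'\le2\sum_{i\le m}z_i.\tag{B.3}$$

### B.4 Periodic and antiperiodic boundary conditions

Let $\mathcal N_A(x)$ be the number of eigenvalues of $A$ below $x$. Positive definite matrices satisfy
$$\int_0^\infty|\mathcal N_{A_1}(x)-\mathcal N_{A_2}(x)|\,\frac{dx}x\le\delta(A_1,A_2).\tag{B.4}$$
To see this, diagonalize $A_1$ and $A_2$ by one congruence, and let $A_3$ correspond to the entrywise maximum of the two diagonals. Then $A_3\ge A_1,A_2$, so $|\mathcal N_{A_1}-\mathcal N_{A_2}|\le\mathcal N_{A_1}+\mathcal N_{A_2}-2\mathcal N_{A_3}$. The right side integrates to $2\log|A_3|-\log|A_1|-\log|A_2|=\delta(A_1,A_2)$.

For $M>N+1$, let $A$ be the compression of $\widetilde S+a^2e_1e_1^T$ to $\mathcal H'$ and the first $M$ sites. Put
$$\widetilde S_\pm=A\mp a(e_1e_M^T+e_Me_1^T),\qquad S_\pm=\widetilde S_\pm+D.$$
Then $S_\pm=(T_\pm\otimes I_d)\oplus S'$, where $T_+$ and $T_-$ are the periodic and antiperiodic matrices with diagonal $1+a^2$ and neighbouring entries $-a$. We need three facts about them.

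First, the eigenvalues of $T_\pm$ are $1+a^2-2a\cos(i\pi/M)$ for $-M<i\le M$, with $i$ even for $T_+$ and odd for $T_-$. For $\lambda_-<x<\lambda_+$, the indices of the eigenvalues below $x$ form a run of integers symmetric about zero. The numbers of even and odd indices in such a run differ by one. Hence
$$|\mathcal N_{S_+}(x)-\mathcal N_{S_-}(x)|=d.\tag{B.5}$$

Second, the entries of $T_\pm^{-1}$ are $\sum_{h\in\mathbb Z}(\pm1)^ha^{|i-i'+hM|}/(1-a^2)$. Thus the $\mathcal F$-block of $S_\pm^{-1}$ converges to that of $S^{-1}$ as $M\to\infty$. The nonzero eigenvalues of $S_\pm^{-1}D$ depend only on this block and on $D$. It follows that $\widetilde S_\pm>0$ for large $M$, and that
$$\delta(S_\pm,\widetilde S_\pm)\to\delta(S,\widetilde S).\tag{B.6}$$

Third, for all but finitely many $x$,
$$|\mathcal N_{\widetilde S_+}(x)-\mathcal N_{\widetilde S_-}(x)|\le d-j.\tag{B.7}$$
To prove this, call all coordinates outside sites $1$ and $M$ interior. Take $x$ such that the interior block of $A-x$ is invertible and $w_1(x),\dots,w_j(x)$ are independent. Write the Schur complement of that block as
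$$\begin{pmatrix}A_{11}&A_{21}^T\\A_{21}&A_{22}\end{pmatrix},$$
with blocks indexed by sites $1$ and $M$. By (B.1) and (B.2), for $i\le j$ we have $(A-x)w_i(x)\in\mathrm{span}(e_1)$ and $e_M^Tw_i(x)=0$. The interior equations determine $w_i(x)$ linearly from $e_1^Tw_i(x)$, so these $j$ vectors in $\mathbb R^d$ are independent. The equation at site $M$ says that $A_{21}$ annihilates them. Hence $\operatorname{rank}(A_{21})\le d-j$.

The Schur complements of $\widetilde S_\pm-x$ have off-diagonal blocks $A_{21}\mp aI$. After changing the sign of site $M$ in the second, these blocks are $A_{21}-aI$ and $-A_{21}-aI$. The two complements now differ by a symmetric matrix with at most $d-j$ positive and at most $d-j$ negative eigenvalues. Additivity of inertia gives (B.7).

By (B.5) and (B.7),
$$j\le\sum_\pm|\mathcal N_{S_\pm}(x)-\mathcal N_{\widetilde S_\pm}(x)|$$
almost everywhere on $(\lambda_-,\lambda_+)$. Integrate against $dx/x$, apply (B.4), and let $M\to\infty$. Then (B.6) and (B.3) give
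$$4j\zeta\le2\delta(S,\widetilde S)\le4\sum_{i\le m}z_i.\qquad∎$$

## C Proof for Proposition 2

### C.1 Choice of nodes

Put $\tau=e^{2\zeta/k}$, so that $\tau^{2k}=\lambda_+/\lambda_-$. We first find points
$$\lambda_-<x_1<\tau x_1<x_2<\cdots<x_k<\tau x_k<\lambda_+\tag{C.1}$$
that satisfy
$$\tau^k\,\frac{x_j-\lambda_-}{\lambda_+-\tau x_j}\prod_{i\ne j}\frac{x_j-\tau x_i}{\tau x_j-x_i}=1,\qquad j=1,\dots,k.\tag{C.2}$$
In the variables $t_j=\log x_j$, (C.1) defines an open simplex. It is nonempty because $k\log\tau=2\zeta<4\zeta$. On it consider
$$\sum_j\psi_1(t_j)+\sum_{i<j}\psi_2(t_j-t_i),\qquad\psi_1'(t)=\log\frac{\tau^k(e^t-\lambda_-)}{\lambda_+-\tau e^t},\quad\psi_2'(t)=\log\frac{e^t-\tau}{\tau e^t-1}.$$
The singularities of the derivatives are logarithmic, so this function extends continuously to the closed simplex.

Move from a boundary point toward an interior point. Each active constraint contributes a term to the derivative that tends to $-\infty$ at the boundary, and the other terms stay bounded. The minimum is therefore interior. The formula for $\psi_2'$ is odd on $|t|>\log\tau$, so the stationarity equations are (C.2).

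### C.2 The functions

Define
$$f(x)=\prod_j(x-x_j),\qquad h(x)=\prod_j(x-\tau x_j),\qquad q_j(x)=(x-x_j)(x-\tau x_j),$$
$$H(x)=(x-\lambda_-)h(x)^2+(\lambda_+-x)f(x)^2.$$
The polynomial $H$ is positive on $[\lambda_-,\lambda_+]$ and has degree at most $2k$. It vanishes at zero because $\tau^{2k}\lambda_-=\lambda_+$. Thus $H/(xfh)$ vanishes at infinity, and its poles are the $2k$ nodes. Its residues at $x_j$ and $\tau x_j$ are, respectively,
$$(1-\tau)(x_j-\lambda_-)\prod_{i\ne j}\frac{x_j-\tau x_i}{x_j-x_i},\qquad(\tau-1)\tau^{-k}(\lambda_+-\tau x_j)\prod_{i\ne j}\frac{\tau x_j-x_i}{x_j-x_i}.$$
By (C.2) these sum to zero, so $H/(xfh)=\sum_j\gamma_j/q_j$ for some constants $\gamma_j$. The functions
$$g_j=\frac{xfh}{Hq_j}$$
are continuous on $[\lambda_-,\lambda_+]$ and satisfy $\sum_j\gamma_jg_j=1$.

### C.3 Orthogonality

We claim that every polynomial $\varphi$ of degree at most $2k-1$ satisfies
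$$\int_{\lambda_-}^{\lambda_+}\varphi\,\frac{fh}{H^2}\,\{(x-\lambda_-)(\lambda_+-x)\}^{1/2}\,dx=0.\tag{C.3}$$
Off the interval, let $s(x)=\{(x-\lambda_+)/(x-\lambda_-)\}^{1/2}$ with $s(\infty)=1$, and put
$$F(x)=\frac1{(x-\lambda_-)\{h(x)+s(x)f(x)\}^2}.$$
In the upper half-plane, $\arg s\in(0,\pi/2)$. The argument of $f/h$ is minus the total angle subtended by the disjoint intervals $[x_j,\tau x_j]$, so it lies in $(-\pi,0)$. Hence $sf/h\ne-1$ there. The same holds in the lower half-plane by conjugation, and $sf/h>0$ on the real axis outside the interval. So $F$ is analytic off the interval, and $F(x)=O(|x|^{-2k-1})$ at infinity.

On the upper side of the interval, including its endpoints, $F$ has the continuous boundary value
$$\{(x-\lambda_-)^{1/2}h+\mathrm i(\lambda_+-x)^{1/2}f\}^{-2}.$$
Its imaginary part is $-2fh\{(x-\lambda_-)(\lambda_+-x)\}^{1/2}/H^2$. The integral of $\varphi F$ around a large circle is zero. Collapsing the circle onto the interval proves (C.3).

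For $i\ne j$ and $m\in\{-1,0,1\}$, take $\varphi=x^{m+1}fh/(q_iq_j)$ in (C.3). This gives $\int x^mg_ig_j\,d\mu_a=0$. Taking $\varphi=fh/q_j$ gives $\int x^{-1}q_jg_j^2\,d\mu_a=0$. After $g_j$ is normalized, this reads
$$\int xg_j^2\,d\mu_a+\tau x_j^2\int x^{-1}g_j^2\,d\mu_a=(1+\tau)x_j.$$
By the arithmetic–geometric mean inequality, the product of the two integrals is at most $(1+\tau)^2/(4\tau)=\cosh^2(\zeta/k)$. ∎

## D Proof for Corollary 1

(i) The function $\phi(z)=2\log\cosh z$ is convex and increasing on $[0,\infty)$. Let $m=(d-l)k$. Bound $\phi(z_i)$ below by the tangent at $\zeta/k$ for $i\le m$, and by the tangent at $\zeta/(k+1)$ for the other $l(k+1)$ indices. If $s_1\ge s_2\ge0$ are the two slopes, then
$$K\ge\omega_a(v)+(s_1-s_2)\Bigl\{\sum_{i\le m}z_i-(d-l)\zeta\Bigr\}+s_2\Bigl\{\sum_{i\le v}z_i-d\zeta\Bigr\}.$$
Proposition 1 gives the lower bound.

For the upper bound, take the function space of Proposition 2 with dimension $v_i$. Choose a basis containing the constant $1$, and extend its other members continuously to the line. Apply these functions of $S_n$ to the $i$-th column of $E_n$, and let $\mathcal G_n$ be spanned by all $v$ resulting vectors. It contains $\mathrm{span}(E_n)$.

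By Definition 1, the Gram matrices of these vectors under $I$, $S_n$ and $S_n^{-1}$ converge to block diagonal matrices, with blocks given by the corresponding integrals against $\mu_a$. Thus $\dim\mathcal G_n=v$ eventually, and Proposition 2 gives $\limsup K(\mathcal G_n;S_n)\le\omega_a(v)$.

(ii) For small fixed $a$, put
$$S_n=(1+a^2)I-aW_n-a^2E_nE_n^T.$$
Its eigenvalues lie in $[1/2,2]$. Each moment $E_n^TS_n^iE_n$ is a fixed polynomial in the moments $E_n^TW_n^jE_n$. The limits may therefore be computed from the Jacobi matrix of $\mu_{\rm sc}$, which has zero diagonal and unit neighbouring entries. For that matrix the construction gives $T\otimes I_d$. Hence $(S_n,E_n)$ has spectral limit $\mu_a$.

Uniformly in $n$ and in $\mathcal G\supseteq\mathrm{span}(E_n)$,
$$K(\mathcal G;S_n)=a^2\|Q_GW_nP_G\|_F^2+O(a^3).$$
Apply (i), divide by $a^2$, and let $a\to0$. Since $\omega_a(v)/a^2\to\omega(v)$, the result follows. ∎

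## E Proof for Proposition 3

We use the following facts about a standard Wishart matrix $\mathcal W$ of order $r\to\infty$ with $n-O(1)$ degrees of freedom.

- With probability tending to one, the square roots of the eigenvalues of $\mathcal W/n$ lie within $(1+o(1))(r/n)^{1/2}$ of one (Davidson and Szarek 2001).
- If $r/n\to0$, the empirical spectral law of $(n/r)^{1/2}(\mathcal W/n-I)$ converges in probability to $\mu_{\rm sc}$ (Bai and Yin 1988).
- If $r/n\to a^2\in(0,1)$, that of $\mathcal W/n$ converges in probability to $\mu_a$ (Marchenko and Pastur 1967).

Corollary 1 is applied to random matrices by passing to almost surely convergent subsequences.

Rescale so that $\sigma_0=1$. Put $a_n=(r/n)^{1/2}$ and $b=\beta S_X^{1/2}$, and write
$$S_{Y|X}=\Sigma+a_nH,\qquad\widehat b=b+a_nZ.$$
The columns of $Z$ are independent $N(0,\Sigma/r)$ vectors, independent of $H$. We work on an event of probability tending to one on which $\|H\|$ and $\|Z\|$ are bounded by a constant.

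Let $V_*$ be an orthonormal basis of the row space of $b$, and write $bV_*=\Gamma\xi$. We may choose $V_*$ so that $\xi$ converges.

### E.1 Localization

Suppose that $R(V)+\Phi(V,\mathcal G)\le\varepsilon^2\le1$. The definitions of $R$ and $\Phi$ show that $\|\widehat bQ_V\|$, $\|Q_GS_VP_G\|$ and $\|Q_G\widehat bP_V\|$ are $O(\varepsilon)$. Therefore
$$\|Q_Gb\|+\|Q_G\Sigma P_G\|=O(\varepsilon+a_n).$$
By induction, $\|Q_G\Sigma^ib\|$ has the same order for each fixed $i$. Since $\mathrm{span}(\Gamma)$ is the envelope, $\Gamma=\sum_{i<u_0}\Sigma^ibC_i$ with bounded matrices $C_i$. Thus
$$\|Q_G\Gamma\|=O(\varepsilon+a_n).\tag{E.1}$$
If $u<u_0$, the left side equals one, so $R+\Phi$ is bounded away from zero. Since $\min R\le R(V_*)=O(a_n^2)$, Lemma 1 gives the last assertion of the proposition.

Now let $u\ge u_0$. The choice $V=V_*$ with any $\mathcal G\supseteq\mathrm{span}(\Gamma)$ gives $R+\Phi=O(a_n^2)$. So the minimizers in both terms of Lemma 1 have $\|\widehat bQ_V\|=O(a_n)$, which implies
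$$S_V=S_{Y|X}+O(a_n^2),\qquad P_V=P_{V_*}+O(a_n).\tag{E.2}$$
By (E.1), the minimizing $\mathcal G$ has a basis
$$(\Gamma+a_n\Gamma_0A,\ \Gamma_0F),\qquad F^TF=I_{u-u_0},\quad F^TA=0,\quad\|A\|=O(1).\tag{E.3}$$
Here $\Gamma_0F$ spans $\mathcal G\cap\mathrm{span}(\Gamma_0)$, and the first block spans its orthogonal complement in $\mathcal G$.

### E.2 Quadratic expansion

Take any $V$ satisfying (E.2) and any $\mathcal G$ of the form (E.3). Then
$$Q_G=\Gamma_0Q_F\Gamma_0^T+O(a_n),\qquad Q_G\Gamma=-a_n\Gamma_0A+O(a_n^2).$$
Put $H_{00}=\Gamma_0^TH\Gamma_0$ and $H_{01}=\Gamma_0^TH\Gamma$. Using $\Sigma-I=\Gamma(\Omega-I)\Gamma^T$, we have, with errors $O(a_n^2)$,
$$\begin{aligned}Q_G\widehat bP_V&=a_n\Gamma_0(Q_F\Gamma_0^TZV_*-A\xi)V_*^T,\\Q_GS_V(\Gamma+a_n\Gamma_0A)&=a_n\Gamma_0\{Q_FH_{01}-A(\Omega-I)\},\\Q_GS_V\Gamma_0F&=a_n\Gamma_0Q_FH_{00}F.\end{aligned}$$
Also $G_0^TS_VG_0=I+O(a_n)$, and the Gram matrix of (E.3) under $S_V$ is $\mathrm{diag}(\Omega,I)+O(a_n)$. The displayed matrices have a bounded number of columns. Expanding the two terms of $\Phi$ therefore gives
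$$\Phi(V,\mathcal G)/a_n^2=\|Q_FU-AM\|_F^2+\|Q_FH_{00}F\|_F^2+O(a_n),\tag{E.4}$$
where
$$U=(\Gamma_0^TZV_*,\ H_{01}\Omega^{-1/2}),\qquad M=(\xi,\ (\Omega-I)\Omega^{-1/2}).$$

The limit of $M$ has full row rank $u_0$. Indeed, a left null vector would be an eigenvector of $\Omega$ orthogonal to $\mathrm{span}(\eta)$, contradicting minimality of the envelope. Let $N$ be an orthonormal basis of the $d$-dimensional null space of $M$, and put $\Xi=UN$.

The first term of (E.4) is minimized by $A=Q_FUM^T(MM^T)^{-1}$, which satisfies the constraints in (E.3). Its minimum is $\|Q_F\Xi\|_F^2$.

By Lemma 1, $\Lambda_{d,u}/n$ is at least the value of $\Phi$ at the joint minimizer. It is at most $\Phi(\widehat V,\mathcal G)$ for every $\mathcal G$, where $\widehat V$ minimizes $R$. Expansion (E.4) applies to both bounds, so
$$\Lambda_{d,u}/r=\min_F\{\|Q_F\Xi\|_F^2+\|Q_FH_{00}F\|_F^2\}+O(a_n).\tag{E.5}$$

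### E.3 The spectral limit

Define
$$W=\begin{pmatrix}0&\Xi^T\\\Xi&H_{00}\end{pmatrix},\qquad E=\begin{pmatrix}I_d\\0\end{pmatrix}.$$
The minimum in (E.5) is the minimum in Corollary 1(ii) for $(W,E)$, with $v=u-u_0+d$.

Conditionally on $H_{00}$, the columns of $U$ are independent centred normal vectors. The first $d$ have covariance $I/r$, and the others have covariance $(I+a_nH_{00})/r$. For continuous $\varphi$, the entries of $U^T\varphi(H_{00})U$ thus have conditional variance $O(1/r)$. Their conditional means converge by the semicircle law, and hence
$$\Xi^T\varphi(H_{00})\Xi\xrightarrow{p}\Bigl(\int\varphi\,d\mu_{\rm sc}\Bigr)I_d.$$
The transform $m(z)=\int(x-z)^{-1}d\mu_{\rm sc}$ satisfies $m=(-z-m)^{-1}$. For nonreal $z$ it follows that
$$E^T(W-z)^{-1}E=\{-z-\Xi^T(H_{00}-z)^{-1}\Xi\}^{-1}\xrightarrow{p}m(z)I_d.$$
So $(W,E)$ has spectral limit $\mu_{\rm sc}$, and Corollary 1(ii) completes the proof. ∎

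## F Proof for Proposition 4

Let $S=\mathcal W/n$ for a standard Wishart matrix $\mathcal W$, and let $E$ be fixed and semi-orthogonal with $p$ columns. By orthogonal invariance, $E$ may be replaced by an independent uniformly distributed frame. Hence $E^T\varphi(S)E$ differs from $r^{-1}\operatorname{tr}\{\varphi(S)\}I_p$ by $O_p(r^{-1/2})$. The facts listed in Section E then show that $(S,E)$ has spectral limit $\mu_a$.

(i) Let $S$ be the joint sample covariance of $(X,Y)$. Factoring determinants in (2.2) and using Lemma 1 gives
$$\Lambda_{p,u}/n=\min_{\dim\mathcal G=u}K(\mathbb R^p\oplus\mathcal G;S).$$
When $\beta=0$, the law of this statistic depends neither on the design nor on $\sigma_0$. We may therefore take $\sigma_0=1$ and draw the predictors independently from $N(0,I_p)$. Then $nS$ is standard Wishart of order $p+r$, and Corollary 1(i) applies with $v=u+p$.

(ii) Rescale so that $\sigma_0=1$. Here $V=I_p$, and $\Lambda_{p,u}/n=\min_{\mathcal G}\Phi(I_p,\mathcal G)$. With probability tending to one, the spectrum of $S_{Y|X}$ lies in a fixed compact subset of $(0,\infty)$. On that event $K(\mathcal G;S_{Y|X})$ is bounded and Lipschitz in $P_G$, uniformly in $n$.

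We have $\|\widehat b-b\|=O_p(1)$, while the smallest singular value of $b$ diverges. Any subspace containing $\mathrm{span}(\Gamma)$ can thus be rotated by $o_p(1)$ to contain $\mathrm{span}(\widehat b)$, which makes the second term of $\Phi$ vanish.

Conversely, at the minimizer $\Phi=O_p(1)$. Hence $\|Q_G\widehat b\|=O_p(1)$ and $\|Q_G\Gamma\|=o_p(1)$, so a rotation by $o_p(1)$ makes $\mathcal G$ contain $\mathrm{span}(\Gamma)$. Therefore
$$\Lambda_{p,u}/n=\min_{\mathcal G\supseteq\mathrm{span}(\Gamma)}K(\mathcal G;S_{Y|X})+o_p(1).$$
For these subspaces, $\Sigma^{-1/2}$ preserves both $\mathcal G$ and $\mathcal G^\perp$. The canonical correlations are thus unchanged when $S_{Y|X}$ is replaced by $\Sigma^{-1/2}S_{Y|X}\Sigma^{-1/2}$, which is a standard Wishart matrix divided by $n$. Corollary 1(i) applies with $v=u$. ∎

## G Proof for Corollary 2

By Proposition 3, the criterion is $o_p(n)$ at $u_0$, and is at least $cn$ below $u_0$ with probability tending to one. Hence $P(\widehat u\ge u_0)\to1$.

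Let $t<\infty$. Comparison with $u_0$ gives
$$\widehat u-u_0\le\Lambda_{d,u_0}/(dc_n)=td+o_p(1),$$
so only finitely many dimensions need be compared. For each of them, the criterion divided by $dc_n$ converges in probability to
$$u_0-d+\sum_{i=1}^d(t/v_i+v_i).$$
The function $k\mapsto t/k+k$ on the positive integers has increments $1-t/\{k(k+1)\}$. Its unique minimizer is $1$ if $t<2$, and is $k$ if $k(k-1)<t<k(k+1)$. The limiting criterion is then uniquely minimized when every $v_i$ equals that value, which proves (i) and (ii). If $t=k(k+1)$, the minimizers are $k$ and $k+1$, which proves (iii).

If $t=\infty$, the criterion divided by $r$ converges to $\omega(u-u_0+d)$ for each fixed $u\ge u_0$. This limit is strictly decreasing in $u$. So $P(\widehat u=u)\to0$ for every fixed $u$, which proves (iv). ∎
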